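# Dense convex intersections and Γ-convergence: a proof from the Hahn–Banach theorem

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the stability theorem of Hintermüller, Rautenberg and Rösel. It concerns a continuous, coercive and sequentially weakly lower semicontinuous objective, minimized over a closed convex set $K$ in a Banach space that is reflexive or has a separable dual. If $K\cap Y$ is dense in $K$ for a dense subspace $Y$, then every quasi-monotone perturbation relative to $Y$ Γ-converges to the constrained problem, in the weak and in the norm topology. The only theorem of functional analysis used in our proof is that of Hahn and Banach. Two companion results also receive short proofs: the necessity of the density condition for penalized Galerkin schemes with unrestricted penalty parameters, and its validity in $W^{1,p}$, $1\le p<\infty$, on bounded Lipschitz domains, for obstacles that are continuous and positive up to the boundary.

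## 1. Introduction

A minimization problem over a closed convex subset $K$ of a Banach space $X$ is usually regularized, penalized or discretized before it is solved. The resulting problems are often posed on a dense subspace $Y$ of $X$, and whether they recover the original problem depends on the closure property

$$\overline{K\cap Y}^{X}=K. \tag{1.1}$$

Hintermüller, Rautenberg and Rösel [1] collected many such schemes in the class of quasi-monotone perturbations. Their main stability result [1, Theorem 2.1], restated with all its hypotheses as theorem 2.1 below, derives weak and strong Γ-convergence from (1.1) when $X$ is reflexive or $X^*$ is separable. The purpose of this paper is to simplify its proof.

The proof in [1, appendix A], which is also the one given by Menaldi and Rautenberg [2, Theorem 4.2], identifies the Γ-limits of two monotone sequences through lower semicontinuous envelopes. It quotes seven propositions from Dal Maso's monograph [3]. Five of them (3.7, 5.4, 5.7, 6.3 and 6.7) supply the calculus of envelopes and Γ-limits. The other two (8.7 and 8.14) carry the real difficulty, namely that the weak closure of a bounded set can be reached by sequences. The customary route to this fact is metrizability when $X^*$ is separable. When $X$ is reflexive, it is the weak compactness of balls followed by a theorem of Eberlein–Šmulian type; see Whitley [4], Cohen [5] and Vogt [6].

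Both parts can be simplified. The calculus of envelopes is replaced by a look at one sublevel set. The sequential description of the weak closure is proved without any compactness or metrizability theorem: we select one sequence and show that the functionals tending to zero along it form a closed subspace which is all of $X^*$. Reflexivity enters only through its definition, and no subsequence or cluster point is extracted.

The sequential description itself is classical, and we claim no priority for the individual devices in its proof. Selecting points inductively against finitely many norming functionals is the idea of Whitley [4], which Cohen [5] applied to sequential density. The closing annihilator argument is modelled on the textbook proof that a separable reflexive space has a separable dual. Our contribution is to combine them into a complete proof of the stability theorem from the definitions and the Hahn–Banach theorem.

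In §2, we state and prove the theorem and discuss its hypotheses. In §3, which is independent of §2, we reprove the density result [1, Theorem 3.1] for continuous obstacles. Appendix A contains a short proof of the necessary condition [1, Proposition 2.6].

## 2. Stability of constrained optimization problems

### (a) Quasi-monotone perturbations

The setting is that of [1, §2a]. Let $X$ be a real Banach space, $Y\subset X$ a dense subspace and $K\subset X$ a non-empty closed convex set. Let $F:X\to\mathbb R$ be continuous, sequentially weakly lower semicontinuous and coercive, so that its sublevel sets are bounded. Convexity of $F$ is not assumed. We write $i_S$ for the function that equals $0$ on $S$ and $+\infty$ elsewhere.

A sequence $R_n:X\to[0,+\infty]$ is a *quasi-monotone perturbation of $i_K$ with respect to $Y$* if $0\le\underline R_n\le R_n\le\overline R_n$ for some functions $\underline R_n,\overline R_n:X\to[0,+\infty]$ such that

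$$\underline R_n\uparrow i_K\ \text{pointwise},\qquad\text{each }\underline R_n\text{ is sequentially weakly lower semicontinuous}, \tag{2.1}$$

and

$$\overline R_n\downarrow i_{K\cap Y}\ \text{pointwise}. \tag{2.2}$$

Put $G_n:=F+R_n$ and $G:=F+i_K$. Let $\tau$ stand for the weak topology $w$ or the norm topology $s$, and let $\mathcal N_\tau(u)$ be the family of $\tau$-open neighbourhoods of $u$. The lower and upper Γ-limits of $(G_n)$ are

$$G'_\tau(u):=\sup_{U\in\mathcal N_\tau(u)}\liminf_{n\to\infty}\,\inf_U G_n,\qquad G''_\tau(u):=\sup_{U\in\mathcal N_\tau(u)}\limsup_{n\to\infty}\,\inf_U G_n .$$

If they agree, their common value is the Γ-limit in the topology $\tau$.

**Theorem 2.1 (Sufficient condition; [1, Theorem 2.1]).** *Let $F$, $K$, $Y$ and $(R_n)$ be as above, and suppose that $X$ is reflexive or that $X^*$ is separable. Under condition (1.1), the sequence $(F+R_n)$ Γ-converges to $F+i_K$ in the weak topology and in the norm topology.*

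### (b) Proof of the sufficient condition

We use the Hahn–Banach theorem in two standard forms.

- **(H1)** For every $y\in X$, there is $f_y\in X^*$ with $\|f_y\|\le1$ and $f_y(y)=\|y\|$. We fix one such $f_y$ for each $y$.
- **(H2)** A point of a normed space lies in the closure of a linear subspace if every continuous linear functional that vanishes on the subspace vanishes at the point.

**Lemma 2.2.** *Let $X$ be reflexive or $X^*$ separable, and let $C\subset X$ be bounded. If every weak neighbourhood of $u$ meets $C$, then some sequence in $C$ converges weakly to $u$.*

*Proof.* After a translation, $u=0$. Below we specify finite sets $\Phi_1\subset\Phi_2\subset\dots\subset X^*$, where $\Phi_k$ depends at most on the previously chosen points $x_1,\dots,x_{k-1}$. The hypothesis lets us choose successively

$$x_k\in C\quad\text{with}\quad |f(x_k)|<1/k\quad\text{for all }f\in\Phi_k .$$

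The linear subspace

$$M:=\{f\in X^*: f(x_k)\to0\}$$

contains every $\Phi_k$, and it is norm closed because $(x_k)$ is bounded. We need $M=X^*$.

If $X^*$ is separable, let $\Phi_k$ consist of the first $k$ terms of a dense sequence. Then $M=X^*$.

If $X$ is reflexive, enumerate the rationals as $q_1=0,q_2,q_3,\dots$ and take

$$\Phi_k:=\Big\{f_y:\ y=\sum_{i<k}a_ix_i,\ \ a_i\in\{q_1,\dots,q_k\}\Big\}.$$

Then $f_y\in M$ for every $y$ in the rational span $D$ of $(x_k)$. Let $z\in X$ be annihilated by all elements of $M$. For $y\in D$,

$$\|y\|=f_y(y-z)\le\|y-z\|. \tag{2.3}$$

A functional that vanishes at all $x_k$ belongs to $M$, so it vanishes at $z$. By (H2), $z$ lies in the closed linear span of $(x_k)$, which is $\overline D$. Letting $y\to z$ in (2.3) gives $z=0$. Since $X^{**}=X$, this says that no non-zero element of $X^{**}$ vanishes on $M$. Hence $M=X^*$ by (H2). ∎

*Proof of theorem 2.1.* Weakly open sets are norm open, so all four Γ-limits lie between $G'_w$ and $G''_s$. It suffices to prove $G''_s\le G\le G'_w$.

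*Step 1: $G''_s\le G$.* Only points $u\in K$ need attention. Let $U\in\mathcal N_s(u)$. For every $v\in U\cap K\cap Y$, condition (2.2) gives

$$\limsup_{n\to\infty}\,\inf_U G_n\le F(v)+\lim_{n\to\infty}\overline R_n(v)=F(v).$$

By (1.1), we may let $v\to u$, and then $F(v)\to F(u)=G(u)$. Now take the supremum over $U$.

*Step 2: $G\le G'_w$.* Let $u\in X$ and let $t$ be a real number with $t>G'_w(u)$. Fix $m\in\mathbb N$. The set

$$C:=\{v\in X: F(v)+\underline R_m(v)\le t\}$$

is bounded, since $F\le t$ on it. Every $U\in\mathcal N_w(u)$ contains a point $v$ with $G_n(v)<t$ for some $n\ge m$, and $v\in C$ because $\underline R_m\le\underline R_n\le R_n$. Lemma 2.2 provides $v_k\in C$ with $v_k\rightharpoonup u$. By sequential weak lower semicontinuity,

$$F(u)+\underline R_m(u)\le\liminf_{k\to\infty}\big(F(v_k)+\underline R_m(v_k)\big)\le t .$$

Letting $m\to\infty$ and using (2.1), we obtain $G(u)\le t$. As $t>G'_w(u)$ was arbitrary, $G(u)\le G'_w(u)$. ∎

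### (c) Complements and the role of the hypotheses

**Remark 2.3 (Sequential formulation).** Theorem 2.1 includes Mosco convergence. If $u_n\rightharpoonup u$, then $u_n$ eventually lies in each $U\in\mathcal N_w(u)$, so $\liminf_n G_n(u_n)\ge G'_w(u)=G(u)$. To obtain a strong recovery sequence at $u\in K$, choose $n_1<n_2<\cdots$ such that $\inf_{\|v-u\|<1/j}G_n(v)<G(u)+1/j$ for $n\ge n_j$. For $n_j\le n<n_{j+1}$, pick $u_n$ in this ball with $G_n(u_n)<G(u)+1/j$. For $u\notin K$, the constant sequence serves.

**Remark 2.4 (The hypothesis on $X$).** The passage from sequences to weak neighbourhoods in lemma 2.2 is more than a formality. Take $X=K=Y=\ell^1$, $R_n=0$ and $F(u)=\big|\|u\|-1\big|$. By Schur's theorem, weakly convergent sequences in $\ell^1$ converge in norm, so $F$ satisfies all our assumptions. However, each weak neighbourhood of $0$ contains a line through $0$ and therefore meets the unit sphere. The weak Γ-limit at $0$ is thus $0$, whereas $F(0)=1$.

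Condition (1.1) cannot be dropped either. The constant sequence $R_n=i_{K\cap Y}$ is quasi-monotone, with $\underline R_n=i_K$ and $\overline R_n=R_n$, and for it $G'_s=+\infty$ outside $\overline{K\cap Y}$.

The same obstruction occurs for the penalized Galerkin scheme of [1, Example 2.5]. Here $X$ is a separable Hilbert space, $X_1\subset X_2\subset\cdots$ are finite-dimensional subspaces with dense union $Y$, and

$$R_n(u)=\frac{\gamma_n}{2}\operatorname{dist}(u,K)^2+i_{X_n}(u). \tag{2.4}$$

The next statement, proved in appendix A, contains [1, Proposition 2.6], where the parameters $(\gamma_n)$ may depend on $x$.

**Proposition 2.5 (Necessary condition).** *For the scheme (2.4), there is a strictly increasing sequence of positive parameters $\gamma_n\to\infty$ such that $F(y_n)+R_n(y_n)\to+\infty$ whenever $(y_n)$ converges in norm to a point $x\in K\setminus\overline{K\cap Y}$.*

## 3. Density for continuous obstacles

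Let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain, $1\le p<\infty$, and $|\cdot|$ any norm on $\mathbb R^d$. Write $\mathcal D(\bar\Omega)$ for the restrictions to $\Omega$ of functions in $C_c^\infty(\mathbb R^N)$. We take for granted the unconstrained result that $\mathcal D(\bar\Omega)$ is dense in $W^{1,p}(\Omega)$ [7, Theorem 3.22].

The proof of the following theorem in [1] tracks the constraint through the construction of a reflection extension and then through a mollification. Instead, we repair an arbitrary smooth approximation with one cut-off function. Scaling to gain feasibility already appears in [1,8]. Composing an approximation with a smooth map into the target set is familiar from the theory of manifold-valued Sobolev maps [9].

**Theorem 3.1 ([1, Theorem 3.1]).** *Let $\Omega$ and $p$ be as above, let $\alpha\in C(\bar\Omega)$ satisfy $\min_{\bar\Omega}\alpha>0$, and set*

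$$K:=\{w\in W^{1,p}(\Omega)^d: |w|\le\alpha\ \text{a.e. in }\Omega\}.$$

*Then $K\cap\mathcal D(\bar\Omega)^d$ is dense in $K$ for the norm of $W^{1,p}(\Omega)^d$.*

*Proof.* It suffices to approximate $v=\theta w$, where $w\in K$ and $0<\theta<1$. In $\bar\Omega\times\mathbb R^d$, the compact set $A:=\{(x,z):|z|\le\theta\alpha(x)\}$ is disjoint from the closed set $B:=\{(x,z):|z|\ge\alpha(x)\}$. Choose $\chi\in C_c^\infty(\mathbb R^N\times\mathbb R^d)$ with $0\le\chi\le1$, $\chi=1$ near $A$ and $\chi=0$ on $B$. The map $T(x,z):=\chi(x,z)z$ has bounded first derivatives, equals $z$ near $A$, and satisfies $|T(x,z)|\le\alpha(x)$ on $\bar\Omega\times\mathbb R^d$.

Take $\varphi_n\in\mathcal D(\bar\Omega)^d$ converging to $v$ in $W^{1,p}(\Omega)^d$ and almost everywhere. Then $v_n:=T(\cdot,\varphi_n)$ belongs to $K\cap\mathcal D(\bar\Omega)^d$. For almost every $x$, we have $(x,\varphi_n(x))\to(x,v(x))\in A$. Hence

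$$v_n\to v,\qquad a_n:=D_xT(\cdot,\varphi_n)\to0,\qquad b_n:=D_zT(\cdot,\varphi_n)\to I$$

almost everywhere, and all three sequences are uniformly bounded. In particular, $v_n\to v$ in $L^p$. The classical chain rule gives

$$Dv_n-Dv=a_n+b_n(D\varphi_n-Dv)+(b_n-I)Dv .$$

The middle term tends to zero in $L^p$ by the choice of $\varphi_n$, and the other two do so by dominated convergence. ∎

## 4. Conclusion

In a Banach space that is reflexive or has a separable dual, the stability theorem of [1] reduces to two observations. The upper bound comes from testing with a fixed point of $K\cap Y$. The lower bound comes from approaching $u$ weakly by a sequence in one bounded sublevel set, and the Hahn–Banach theorem suffices to produce that sequence. Lower semicontinuous envelopes, the calculus of Γ-limits, metrizability and weak compactness are not needed.

## Appendix A. Penalized Galerkin schemes without density

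*Proof of proposition 2.5.* With the convention $\operatorname{dist}(v,\emptyset)=+\infty$, put

$$A_n:=\{v\in X_n:\ \|v\|\le n,\ \operatorname{dist}(v,K\cap Y)\ge1/n\}.$$

This set is compact, and it misses the closed set $K$ because $K\cap X_n\subset K\cap Y$. Thus, there is $d_n>0$ with $\operatorname{dist}(\cdot,K)\ge d_n$ on $A_n$. Set $\gamma_0:=0$ and $\gamma_n:=\gamma_{n-1}+1+2n/d_n^2$, so that $R_n\ge n$ on $A_n$.

Let $y_n\to x\notin\overline{K\cap Y}$. For large $n$, we have $\|y_n\|\le n$ and $\operatorname{dist}(y_n,K\cap Y)\ge1/n$. Hence either $y_n\in A_n$ or $y_n\notin X_n$, and in both cases $R_n(y_n)\ge n$. Since $F(y_n)\to F(x)$, the claim follows. ∎
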